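# A Short Proof of a Strong Convergence Theorem for an Equilibrium Problem with Nonlinear Mappings in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shinzato and Takahashi applied the shrinking projection method to a monotone equilibrium problem, a variational inequality for an inverse-strongly monotone mapping and the fixed point problem for a nonexpansive mapping. Assuming a common solution, standard conditions on the bifunction and bounds on the parameters, they proved strong convergence to the common solution nearest to the starting point. We give a short proof under the same hypotheses. It uses two inequalities that come from the definition of the iteration, first at a common solution and then in the limit. Neither weak convergence nor maximal monotone operators are needed.

**Key words and phrases:** *Shrinking projection method, equilibrium problem, variational inequality, nonexpansive mapping, strong convergence.*

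**Math. Subj. Class.:** *47H05, 47H09, 47J25.*

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A bifunction $f:C\times C\to\mathbb R$ and mappings $A,S:C\to H$ determine an equilibrium problem, a variational inequality and a fixed point problem. Their solution sets are

$$\begin{aligned}
EP(f)&=\{q\in C: f(q,v)\ge0\text{ for all }v\in C\},\\
VI(C,A)&=\{q\in C:\langle v-q,Aq\rangle\ge0\text{ for all }v\in C\},\\
F(S)&=\{q\in C:Sq=q\}.
\end{aligned}$$

Takahashi, Takeuchi and Kubota [9] introduced the shrinking projection method to approximate fixed points of nonexpansive mappings. Shinzato and Takahashi used it to solve the three problems together. The conditions (A1)–(A4), the resolvent $T_r$ and the other terms in their theorem are recalled in Section 2.

**Theorem 1.1** (Shinzato and Takahashi [8, Theorem 3.1])**.** *Suppose that $f$ satisfies (A1)–(A4), that $S:C\to H$ is nonexpansive, that $A:C\to H$ is $\alpha$-inverse-strongly monotone, and that*
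$$\Omega=F(S)\cap VI(C,A)\cap EP(f)\neq\emptyset.$$
*Take parameters with $0\le\alpha_n\le c<1$, $0<d\le r_n<\infty$ and $0<a\le\lambda_n\le b<2\alpha$. Starting from $x_0=x\in C$ and $C_0=C$, put, for $n\ge0$,*

$$\begin{cases}
u_n=T_{r_n}x_n,\\
z_n=P_C(u_n-\lambda_nAu_n),\\
y_n=\alpha_nx_n+(1-\alpha_n)Sz_n,\\
C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_{n+1}}x.
\end{cases}\tag{1.1}$$

*Then $x_n\to P_\Omega x$ in norm.*

The proof in [8] shows, one after another, that six differences tend to zero, and then extracts a weak cluster point. It places this point in $F(S)$ by Opial's condition, in $VI(C,A)$ by Rockafellar's maximality theorem, and in $EP(f)$ by weak lower semicontinuity and an argument along line segments. The Kadec–Klee property then gives strong convergence.

For related schemes, it is known that one can prove strong convergence first and identify the limit afterwards. Kimura and Takahashi [5] do this through Mosco convergence. Qin, Cho and Kang [7], Eslamian [4] and Uba [10] do it by showing that the iterates form a Cauchy sequence. These last three proofs are the closest to ours, and we take the Cauchy step from them. They concern Banach space iterations without the step $P_C(I-\lambda_nA)$. They still rely on a lemma listing the properties of $T_r$, on the closedness and convexity of the solution set, and on the segment argument at the limit.

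In this paper, we prove Theorem 1.1 directly from the inequalities defining $u_n$ and $z_n$. Beyond the Cauchy step, there are three savings.

1. Adding the two inequalities at a point of $\Omega$ gives one estimate. It yields both $\Omega\subset C_n$ and the convergence of $u_n$ and $z_n$. We need no nonexpansiveness of $T_r$, $P_C$ or $I-\lambda A$, and no preliminary proof that $Au_n$ converges.
2. The limit $p$ is placed in $EP(f)$ by a one-line comparison of $u_n$ with $T_1p$. Thus, once $T_r$ is defined, monotonicity is the only property of $f$ that is used.
3. The limit is shown directly to be the unique nearest point of $\Omega$. The closedness and convexity of $\Omega$ come out as a consequence.

The devices themselves are classical. The estimate in the first item is a form of the averagedness inequality for a forward–backward step; compare [3]. The comparison in the second item adapts the easy half of Minty's characterization of maximal monotonicity [6]. Our contribution is to reduce the whole proof to these few steps.

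## 2 Preliminaries

A mapping $S:C\to H$ is *nonexpansive* when it is $1$-Lipschitz. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* when
$$\langle u-v,Au-Av\rangle\ge\alpha\|Au-Av\|^2\qquad(u,v\in C).$$
Such a mapping is $(1/\alpha)$-Lipschitz by the Cauchy–Schwarz inequality.

We write $P_Kx$ for the point of a set $K$ nearest to $x$, whenever it exists and is unique. This is the case if $K$ is nonempty, closed and convex, and then
$$\langle v-P_Kx,P_Kx-x\rangle\ge0\qquad(v\in K).\tag{2.1}$$
We also use the identity
$$2\langle v-u,u-x\rangle=\|x-v\|^2-\|u-v\|^2-\|x-u\|^2.\tag{2.2}$$

The conditions on $f$ are the following, for all $u,v,w\in C$:

(A1) $f(u,u)=0$;

(A2) $f(u,v)+f(v,u)\le0$;

(A3) $\limsup_{t\downarrow0}f(tw+(1-t)u,v)\le f(u,v)$;

(A4) $f(u,\cdot)$ is convex and lower semicontinuous.

The next lemma gives the symbol $T_r$ in Theorem 1.1 its meaning.

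**Lemma 2.1** (Blum and Oettli [1]; Combettes and Hirstoaga [2])**.** *Under (A1)–(A4), for each $r>0$ and $x\in H$ exactly one point $z\in C$, denoted by $T_rx$, satisfies*
$$rf(z,v)+\langle v-z,z-x\rangle\ge0\qquad(v\in C).\tag{2.3}$$

This fact is quoted without proof in [8]. So that no work is left in a citation, we prove it in the Appendix, which a reader who accepts the definition of $T_r$ can skip. We use nothing about $T_r$ except (2.3).

## 3 Strong convergence theorem

We now prove Theorem 1.1 in the following form.

**Theorem 3.1.** *Under the hypotheses of Theorem 1.1, the iteration (1.1) is well defined, and $\{x_n\}$ converges strongly to a point $p\in\Omega$ such that*
$$\|x-p\|^2+\|p-q\|^2\le\|x-q\|^2\qquad(q\in\Omega).$$
*In particular, $p=P_\Omega x$.*

*Proof.* Suppose that $x_n\in C$ has been defined. By (2.3) with (A2), and by (2.1), every $v\in C$ satisfies
$$r_nf(v,u_n)\le\langle v-u_n,u_n-x_n\rangle,\tag{3.1}$$
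$$\lambda_n\langle z_n-v,Au_n\rangle\le\langle v-z_n,z_n-u_n\rangle.\tag{3.2}$$

*Step 1: the estimate.* Let $q\in\Omega$ and put $e=Au_n-Aq$. We have $f(q,u_n)\ge0$. Since $q\in VI(C,A)$ and $\langle u_n-q,e\rangle\ge\alpha\|e\|^2$, we also have
$$\langle z_n-q,Au_n\rangle\ge\langle z_n-q,e\rangle\ge\alpha\|e\|^2-\|u_n-z_n\|\,\|e\|\ge-\frac{\|u_n-z_n\|^2}{4\alpha}.$$
Add (3.1) and (3.2) at $v=q$ and expand the right sides by (2.2). As $\lambda_n\le b$, this gives
$$D_n:=\|x_n-u_n\|^2+\Big(1-\frac b{2\alpha}\Big)\|u_n-z_n\|^2\le\|x_n-q\|^2-\|z_n-q\|^2.$$
Both coefficients in $D_n$ are positive. By the convexity of $\|\cdot\|^2$ and $\|Sz_n-q\|\le\|z_n-q\|$,
$$\|y_n-q\|^2\le\alpha_n\|x_n-q\|^2+(1-\alpha_n)\|z_n-q\|^2\le\|x_n-q\|^2-(1-c)D_n.\tag{3.3}$$

*Step 2: convergence.* The set $C_{n+1}$ is cut out of $C_n$ by the affine inequality $2\langle x_n-y_n,z\rangle\le\|x_n\|^2-\|y_n\|^2$, which holds on $\Omega$ by (3.3). By induction, every $C_n$ is closed, convex and contains $\Omega$, so the iteration is well defined. Since $x_n=P_{C_n}x$, (2.1) and (2.2) give
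$$\|x-x_n\|^2+\|x_n-v\|^2\le\|x-v\|^2\qquad(v\in C_n).\tag{3.4}$$
Taking $v\in\Omega$ shows that $\|x-x_n\|^2$ is bounded. Taking $v=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence.

The limit $p$ lies in every $C_{n+1}$, so $\|y_n-p\|\le\|x_n-p\|\to0$. Now (3.3) forces $D_n\to0$. Thus $x_n$, $y_n$, $u_n$ and $z_n$ all converge strongly to $p$.

*Step 3: the limit.* Since $(1-c)\|Sz_n-x_n\|\le\|y_n-x_n\|\to0$ and $S$ is continuous, $Sp=p$.

Divide (3.2) by $\lambda_n\ge a$ and let $n\to\infty$. Since $A$ is continuous, $\langle p-v,Ap\rangle\le0$ for all $v\in C$, that is, $p\in VI(C,A)$.

Put $w=T_1p$. The inequality (2.3) for $w$ at $v=u_n$, followed by (3.1) at $v=w$, gives
$$\langle w-u_n,w-p\rangle\le f(w,u_n)\le\frac1{r_n}\langle w-u_n,u_n-x_n\rangle.$$
Since $r_n\ge d$, in the limit we get $\|w-p\|^2\le0$. So $w=p$, and (2.3) for $w$ reads $f(p,v)\ge0$ for all $v\in C$.

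Hence $p\in\Omega$. Letting $n\to\infty$ in (3.4) with $v=q\in\Omega$ gives the stated inequality. $\square$

## 4 Applications

The choices $A=0$, $S=I$ and $f=0$ recover Theorems 4.1, 4.2 and 4.3 of [8], respectively. We record two further consequences. The first shows that $P_\Omega$ is the usual projection onto a closed convex set, a known fact that the proof did not need.

**Theorem 4.1.** *Under the hypotheses of Theorem 1.1, $\Omega$ is closed and convex.*

*Proof.* Start (1.1) at any point $x$ of the closed convex hull of $\Omega$. Every $C_n$ contains this hull, so $x_n=x$ for all $n$. By Theorem 3.1, $x\in\Omega$. $\square$

The second states what the same argument gives under weaker hypotheses. Mappings $S$ of the following kind are treated for other schemes in [4, 7].

**Theorem 4.2.** *Let $f$ and $A$ be as in Theorem 1.1. Let $S:C\to H$ have closed graph and satisfy $\|Sv-q\|\le\|v-q\|$ for $v\in C$ and $q\in F(S)$, and assume $\Omega\ne\emptyset$. Suppose that $0\le\alpha_n\le1$, $r_n>0$ and $0<\lambda_n\le2\alpha$ for all $n$, and that the parameter bounds of Theorem 1.1 hold for all $n$ in some infinite set $N$. Then, for every $x\in C$, the sequence $\{x_n\}$ in (1.1) converges strongly to $P_\Omega x$.*

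*Proof.* Step 1 holds for every $n$ with $\lambda_n$ and $\alpha_n$ in place of $b$ and $c$, the coefficients now being nonnegative. Hence $\|y_n-q\|\le\|x_n-q\|$ for $q\in\Omega$, and Step 2 gives (3.4) and $x_n,y_n\to p$.

For $n\in N$, (3.3) holds as written, and $(1-c)\|Sz_n-x_n\|\le\|y_n-x_n\|$. So $u_n,z_n,Sz_n\to p$ along $N$, and the closed graph gives $Sp=p$. The rest of Step 3 applies along $N$. $\square$

## Appendix: proof of Lemma 2.1

The averaging inequality and the final segment argument below are the classical ones; see [1, 6]. Between them, we use a minimax argument based on strong convexity in place of compactness.

Replacing $f$ by $rf$ and translating, we may assume $r=1$ and $x=0$. If $z$ and $z'$ both satisfy (2.3), test each at the other and add. By (A2), $\|z-z'\|^2\le0$, which proves uniqueness.

For $y\in C$, define $h_y(v)=f(y,v)+\langle v-y,v\rangle$ on $C$. Let $\mathcal K$ be the set of finite convex combinations of these functions. Each $h\in\mathcal K$ has the form $\|\cdot\|^2+g$, with $g$ real-valued, convex and lower semicontinuous.

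Fix $v_0\in C$. We have $g\ge g(v_0)-1$ within some distance $\delta>0$ of $v_0$, so convexity gives $g(v)\ge g(v_0)-1-\|v-v_0\|/\delta$ on $C$. Hence $m(h)=\inf_Ch$ is finite. Moreover,
$$h(tv+(1-t)w)\le th(v)+(1-t)h(w)-t(1-t)\|v-w\|^2\qquad(0<t<1).$$
With $t=1/2$, this shows that minimizing sequences are Cauchy, so $h$ has a minimizer $z_h\in C$. With $w=z_h$ and $t\downarrow0$, it gives
$$h(v)\ge m(h)+\|v-z_h\|^2\qquad(v\in C).\tag{$*$}$$

If $h=\sum_it_ih_{y_i}$ and $\bar y=\sum_it_iy_i$, then (A4) and (A2) give
$$h(\bar y)=\sum_it_if(y_i,\bar y)\le\sum_{i,j}t_it_jf(y_i,y_j)\le0.$$
Thus $M=\sup_{h\in\mathcal K}m(h)\le0$. Averaging $(*)$ for $h,k\in\mathcal K$, we obtain
$$M\ge m\Big(\frac{h+k}2\Big)\ge\frac{m(h)+m(k)}2+\frac14\|z_h-z_k\|^2.$$
By completeness, there is a single point $z\in C$ such that $z_h\to z$ whenever $m(h)\to M$.

Fix $y\in C$. For $0<t<1$, choose $k_t\in\mathcal K$ with $m(k_t)\ge M-t^2$, and let $w_t$ minimize $\ell_t=(1-t)k_t+th_y$. Then
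$$M\ge m(\ell_t)\ge(1-t)(M-t^2)+th_y(w_t).$$
Since $h_y$ is bounded below, $m(\ell_t)\to M$ as $t\downarrow0$, and so $w_t\to z$. The same inequality gives $h_y(w_t)\le M+t\le t$. By lower semicontinuity, $h_y(z)\le0$. Therefore
$$f(y,z)\le\langle y-z,z\rangle\qquad(y\in C).$$

Finally, let $v\in C$ and apply this to $y=v_t=tv+(1-t)z$. By (A1) and (A4),
$$0=f(v_t,v_t)\le tf(v_t,v)+t(1-t)\langle v-z,z\rangle.$$
Dividing by $t$ and using (A3) as $t\downarrow0$ gives (2.3). $\square$
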